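# The Cost of Fixed Decay Rates for Heat Kernels between Submanifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The response of a heat-conducting body to a surface source can be streamed through a linear recurrence with $M$ states. If the decay rates are the eigenvalues of the medium, the kernel error over all lags $\tau\ge\tau_0>0$ is at most $\exp(-cM^{2/d})$. This bound motivates the Green's Observation Operator, whose main heat model nevertheless uses one list of rates for all media. We determine the cost of that choice in the same norm. Suppose that $d\ge3$ and that the source and observation surfaces share a flat patch. Then the best worst-case error over measurable two-phase media, with any two given conductivities, is $\exp(-\Theta(M^{2/(d+2)}))$. The lower bound holds for every complex state matrix and arbitrary medium-dependent input and output maps. No better exponent is possible even for a single Baire-generic medium. The loss comes from clustered eigenvalues. We show that separated eigenvalues can share fixed rates, and we construct conductivities close to the identity with an eigenvalue $\lambda$ whose eigenfunctions have at least $c\lambda^{d/2}$ orthogonal traces on the surface.

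## 1 Introduction

Thermal monitoring often involves heating a part on one face and recording the temperature of that face. Heat enters the interior and returns later, so an online predictor must carry a memory. A linear recurrence is a convenient form of memory, and its state dimension sets the cost of each time step.

Tauberschmidt et al. (2026) learn such a recurrence with the Green's Observation Operator (GObO). A network reads the medium and returns the maps into and out of the state. Their Theorem 1 shows that $M$ modes approximate the restricted heat kernel with error $\exp(-cM^{2/d})$, using the eigenvalues of each medium as rates. Their main heat model fixes the rates in advance, and their ablation finds no benefit from learning them. The theorem therefore does not cover the trained model, and one may ask whether it extends.

In general it does not. Our contributions, for $d\ge3$ and error measured over all lags $\tau\ge\tau_0$, are:

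- We find the **sharp rate for fixed recurrences** when the two surfaces share a flat patch. Over two-phase media it is $\exp(-\Theta(M^{2/(d+2)}))$ (Theorem 2). In three dimensions, the exponent falls from $2/3$ to $2/5$. A generic single medium already rules out any larger exponent (Theorem 3).
- We show that **separated eigenvalues can share fixed rates**. The upper bound, valid for any pair of hypersurfaces, depends on how many eigenvalues fit in a unit interval (Theorem 1). It is sharp for a smooth family on a ball, and nearly lossless for homogeneous cubes (Proposition 3).
- We construct **visible eigenvalues of maximal multiplicity**. A conductivity arbitrarily close to the identity can have at least $c\lambda^{d/2}$ non-overlapping eigenfunctions with the same eigenvalue $\lambda$, all of which reach a given flat patch (Proposition 2).

## 2 Fixing the rates changes the approximation problem

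### 2.1 The restricted kernel is a sum of exponentials

Let $\Omega\subset\mathbb R^d$, $d\ge3$, be a bounded connected Lipschitz domain. Let $\Sigma_S,\Sigma_O\subset\overline\Omega$ be compact $C^1$ hypersurfaces, possibly with boundary. Fix $\tau_0>0$ and $0<\kappa_-<\kappa_+$. We write $\mathcal M$ for the symmetric measurable fields with $\kappa_-I\le\kappa\le\kappa_+I$. The *two-phase* media $\mathcal M_2\subset\mathcal M$ are those with values in $\{\kappa_-I,\kappa_+I\}$.

Let $A_\kappa=-\nabla\cdot(\kappa\nabla)$ with Neumann conditions. It has eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and real orthonormal eigenfunctions, whose traces on $\Sigma_O$ and $\Sigma_S$ we denote by $\psi_k$ and $\varphi_k$. The restricted kernel is
$$K_\kappa(\tau)=\sum_k e^{-\lambda_k\tau}\,\psi_k\otimes\varphi_k\in L^2(\Sigma_O\times\Sigma_S).$$
The norm of this space is equivalent to the chart norm used for GObO. The min–max principle and the trace theorem give, uniformly on $\mathcal M$,
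$$\lambda_k\ge c(k-1)^{2/d},\qquad \|\psi_k\|+\|\varphi_k\|\le C(1+\lambda_k)^{1/2}.\tag{1}$$
Consequently,
$$\sup_{\tau\ge\tau_0}\sum_{\lambda_k>\Lambda}e^{-\lambda_k\tau}\|\psi_k\|\|\varphi_k\|\le Ce^{-\tau_0\Lambda/2},\tag{2}$$
which recovers the rate $\exp(-cM^{2/d})$ of spectral truncation.

### 2.2 A fixed recurrence must serve every medium

The system $\dot g=-Tg+Vf$ with output $Ug$ has kernel $Ue^{-\tau T}V$. Here $T\in\mathbb C^{M\times M}$, and $V:L^2(\Sigma_S)\to\mathbb C^M$ and $U:\mathbb C^M\to L^2(\Sigma_O)$ are bounded linear maps. For a class $\mathcal A\subset\mathcal M$, define
$$\mathcal E(T,\kappa)=\inf_{U,V}\ \sup_{\tau\ge\tau_0}\|K_\kappa(\tau)-Ue^{-\tau T}V\|,\qquad 
\mathcal E_M(\mathcal A)=\inf_{T}\ \sup_{\kappa\in\mathcal A}\mathcal E(T,\kappa).$$
Thus $T$ is chosen before the medium, and $U,V$ after it. GObO with fixed rates is the case of diagonal $T$, with $M$ equal to the number of rates times the factor rank. Lower bounds on $\mathcal E$ hold for every basis and every conditioning network.

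Our main lower bound uses the following assumption. It holds when a face of a cube is both heated and observed, which is GObO's main experimental geometry.

**(P)** After a rigid motion, there is a cube $Q=(-a,a)^d$, $0<a\le1$, such that $\Omega\cap Q$ is either $Q$ or $Q\cap\{x_d>0\}$, and $\Gamma=Q\cap\{x_d=0\}$ lies in $\Sigma_S\cap\Sigma_O$.

## 3 The sharp rate for fixed recurrences

### 3.1 Separated eigenvalues can share their rates

Approximating one unknown exponential to accuracy $e^{-\Lambda}$ takes about $\Lambda$ fixed rates. Treating the $\Lambda^{d/2}$ relevant modes one at a time therefore takes $\Lambda^{d/2+1}$ states. One can do better by passing a polynomial curve through the spatial factors of many modes and sampling that curve at the fixed rates. Each sample still has rank one.

**Theorem 1 (Upper bound).** *Let $\mathcal A\subset\mathcal M$ and $\beta,B>0$. Suppose that, for all $\kappa\in\mathcal A$ and $t\ge0$, the interval $[t,t+1]$ contains at most $B(1+t)^\beta$ eigenvalues, counted with multiplicity. Then there is $c>0$ such that, for all large $M$,*
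$$\mathcal E_M(\mathcal A)\le\exp\big(-cM^{1/(1+\beta)}\big).$$
*A diagonal $T$ with nonnegative real entries achieves this bound.*

By (1), $\beta=d/2$ is always admissible. If the eigenvalues are evenly spread, then $\beta=d/2-1$, and we recover the exponent $2/d$.

### 3.2 Repeated eigenvalues cannot share their rates

Multiplicity obstructs this sharing, provided the eigenfunctions can be seen on the surface.

**Proposition 1 (Cost of a visible multiplicity).** *Let $\Gamma\subset\Sigma_S\cap\Sigma_O$ be measurable. For every $T\in\mathbb C^{M\times M}$ and $\Lambda\ge1$, there is $\lambda\in[\Lambda,2\Lambda]$ with the following property. If $A_\kappa$ has an $n$-dimensional space of eigenfunctions with eigenvalue $\lambda$, on which $\|u\|_{L^2(\Gamma)}\ge\sigma\|u\|_{L^2(\Omega)}$ for some $\sigma>0$, then*
$$\mathcal E(T,\kappa)\ge\frac{\sigma^2e^{-\lambda\tau_0}}{1+\lambda}\,e^{-8M/n}.$$

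### 3.3 Rough media make the largest multiplicity visible

By (1), an eigenvalue $\lambda\ge1$ has multiplicity $O(\lambda^{d/2})$. This order is reached by confining eigenfunctions to separate cells of size about $\lambda^{-1/2}$. However, only $O(\lambda^{(d-1)/2})$ such cells can touch the surface, and the others contribute nothing to the kernel.

We give each cell its own tube to the surface, of width about $\lambda^{-1}$. The eigenfunction decays along the tube by a factor $e^{-O(\lambda)}$. The lag $\tau_0$ already costs a factor of this order, so the decay does not affect the exponent. Let $R$ denote reflection in $\{x_d=0\}$.

**Proposition 2 (Visible eigenvalues of maximal multiplicity).** *Let $d\ge3$, $\delta>0$, $Q=(-a,a)^d$ with $0<a\le1$, and $\Gamma=Q\cap\{x_d=0\}$. There are $c,\lambda_0>0$ such that, for every $\lambda\ge\lambda_0$, the following exist: a symmetric measurable $\kappa$ on $Q$ with $|\kappa-I|\le\delta$, and $n\ge c\lambda^{d/2}$ nonzero real functions $u_i\in C_c^1(Q)$ satisfying*
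$$-\nabla\cdot(\kappa\nabla u_i)=\lambda u_i\ \text{ weakly},\qquad u_iu_j=0\ \ (i\ne j),\qquad \|u_i\|_{L^2(\Gamma)}\ge e^{-\lambda}\|u_i\|_{L^2(Q)}.$$
*Moreover, $u_i\circ R=u_i$ and $\kappa\circ R=R\kappa R$.*

### 3.4 The optimal exponent is $2/(d+2)$

We combine these statements with $\Lambda=M^{2/(d+2)}$. Homogenization then replaces the anisotropic conductivity by a two-phase one.

**Theorem 2 (Sharp rate).** *Assume (P). There are $c,C>0$ such that, for all large $M$,*
$$\exp\big(-CM^{2/(d+2)}\big)\le\mathcal E_M(\mathcal M_2)\le\mathcal E_M(\mathcal M)\le\exp\big(-cM^{2/(d+2)}\big).$$

Accuracy $\varepsilon$ therefore takes $\Theta(\log^{d/2+1}(1/\varepsilon))$ states with fixed rates, while $O(\log^{d/2}(1/\varepsilon))$ suffice with medium-dependent rates.

The GObO theorem allows constants that depend on the medium. That freedom does not restore its exponent. Give $\mathcal M_2$ the $L^1$ metric, in which it is complete.

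**Theorem 3 (A single generic medium).** *Assume (P). Let $T_M\in\mathbb C^{M\times M}$ be any sequence, and let $a_M\to\infty$. For a residual set of $\kappa\in\mathcal M_2$,*
$$\mathcal E(T_M,\kappa)>\exp\big(-a_MM^{2/(d+2)}\big)\qquad\text{for infinitely many }M.$$

### 3.5 Smooth families can have other exponents

**Proposition 3 (Two examples).** *Let $\mathcal A=\{s\kappa_0:1\le s\le2\}$, and let $M$ be large.*

1. *Let $\Omega=(0,1)^d$, $\kappa_0=I$, and let $\Sigma_S=\Sigma_O$ be a face. For every $\eta>0$, we have $\exp(-CM^{2/d})\le\mathcal E_M(\mathcal A)\le\exp(-c_\eta M^{2/d-\eta})$.*
2. *There are a ball $\Omega$ and a smooth matrix field $\kappa_0$ such that, for $\Sigma_S=\Sigma_O=\partial\Omega$, we have $\mathcal E_M(\mathcal A)=\exp(-\Theta(M^{2/(d+1)}))$.*

In three dimensions, the cube, the ball and the two-phase class thus have exponents $2/3$, $1/2$ and $2/5$.

## 4 Related Work

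**Prescribed poles.** Blaschke products govern scalar approximation with prescribed poles (Walsh, 1935; Heuberger et al., 2005). Fixed temporal dictionaries also appear in spectral filtering (Hazan et al., 2017) and in recent studies of recurrent models (Cao, 2026; Morgan et al., 2026). We count states rather than dictionary elements, so a matrix coefficient is charged for its rank. Proposition 1 uses the rank-one factors of Potapov (1955). The packing of many vectors into one polynomial curve in Theorem 1 is familiar from secret sharing (Franklin and Yung, 1992).

**Reduced heat dynamics.** Opmeer (2010) proves superpolynomial decay of Hankel singular values for analytic control systems. Han et al. (2026) use modal truncation to obtain delay closures of order $\log^{d/2}(1/\varepsilon)$ for discretized heat equations. Like the GObO theorem, these are upper bounds for models adapted to the given system.

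**Localized eigenfunctions.** Pliś (1963) and Miller (1974) broke unique continuation by switching between waves that oscillate in different directions. Our construction rests on the same idea; see Krymskii et al. (2025) for an account. Filonov (2001) constructed a compactly supported eigenfunction, and Chaumont-Frelet (2025) packed rescaled copies of it to nearly saturate Weyl's law. Packing alone gives large multiplicities, but all cells away from the surface have zero trace. Proposition 2 adds control of the shape and amplitude of each eigenfunction, which makes them all visible.

## 5 Conclusion

For $d\ge3$ and surfaces sharing a flat patch, fixing the decay rates changes the optimal worst-case exponent over two-phase media to $2/(d+2)$. Better exponents are available when eigenvalues do not cluster.

The results have limits. Our lower bounds use overlapping surfaces and an unbounded range of lags, and we do not settle disjoint surfaces, finite horizons or $d=2$. The hard media have fine structure up to the surface, so they do not predict errors on GObO's benchmarks. The factors in Theorem 1 can be exponentially large, and we make no claim that training finds them.

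## Overview of the Appendix

- A.1 proves Theorem 1, and A.2 proves Proposition 1.
- A.3 constructs the eigenfunctions of Proposition 2.
- A.4 proves Theorems 2 and 3.
- A.5 verifies the two examples.

## A Proofs and Derivations

### A.1 Interpolation at fixed rates

*Proof of Theorem 1.* Let $\Lambda$ be large, put $\eta=e^{-\Lambda}$, and let $\lambda_*>0$ be a lower bound for $\lambda_2$ on $\mathcal M$. One state represents the zero eigenvalue exactly. Cover $[\lambda_*,\Lambda]$ by blocks $[s,9s/8)$ with $s=\lambda_*(9/8)^i\le\Lambda$. Discard the eigenvalues beyond the last block, using (2).

Fix a block and renumber its eigenvalues as $\lambda_1\le\dots\le\lambda_n$. Set $x_k=\lambda_k/s+k\eta$. Since $n\le C\Lambda^{d/2}$, these points lie in $[1,5/4]$. For $k\ne k'$ and $\tau\ge0$,
$$|x_k-x_{k'}|\ge\max\big(\eta,\ |\lambda_k-\lambda_{k'}|/s\big),\qquad |e^{-sx_k\tau}-e^{-\lambda_k\tau}|\le n\eta .$$
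For $r\le1$, at most $C(1+rs)s^\beta$ eigenvalues lie within $rs$ of $\lambda_k$. Hence
$$P:=\max_k\sum_{k'\ne k}\log\frac2{|x_k-x_{k'}|}\le n\log2+Cs^\beta\int_\eta^1(1+rs)\frac{dr}r\le Cs^\beta\Lambda .$$

Let $\ell_k$ be the Lagrange basis for the points $x_k$, and define
$$u(z)=\sum_k\ell_k(z)\psi_k,\qquad v(z)=\sum_k\ell_k(z)\varphi_k,\qquad F_\tau(z)=e^{-sz\tau}u(z)\otimes v(z).$$
Then $F_\tau(x_k)=e^{-sx_k\tau}\psi_k\otimes\varphi_k$. On the circle $|z-1|=1$ we have $\operatorname{Re}z\ge0$ and $|\ell_k(z)|\le e^P$. So $\|F_\tau(z)\|\le C\Lambda^Ce^{2P}$ there, for all $\tau\ge0$.

Choose distinct points $z_1,\dots,z_m\in[1,5/4]$, independently of the medium, with Lagrange basis $L_j$. Hermite's remainder formula on this circle gives
$$\Big\|F_\tau(x_k)-\sum_jL_j(x_k)F_\tau(z_j)\Big\|\le C\Lambda^C3^{-m}e^{2P}.$$
Take $m=\lceil C_1s^\beta\Lambda\rceil$, with $C_1$ so large that $3^{-m}e^{2P}\le\eta$ for every medium in $\mathcal A$. Summing over $k$, we approximate the block to within $C\Lambda^C\eta$ by
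$$\sum_{j=1}^m\Big(\sum_kL_j(x_k)\Big)e^{-sz_j\tau}\,u(z_j)\otimes v(z_j).$$
This uses $m$ states with the fixed rates $sz_j$. Summing over the geometric sequence of blocks gives $O(\Lambda^{1+\beta})$ states and total error at most $e^{-c\Lambda}$. Choose $\Lambda$ as a small multiple of $M^{1/(1+\beta)}$, and leave any remaining states unused. ∎

### A.2 A determinant bound for repeated eigenvalues

*Proof of Proposition 1.* Let $\mu_j$ be the eigenvalues of $T$ with nonnegative real part, counted with algebraic multiplicity. Put
$$b_j(\lambda)=\frac{\lambda-\mu_j}{\lambda+2+\bar\mu_j}.$$
For $\lambda\in[\Lambda,2\Lambda]$, we have $1\le|b_j(\lambda)|^{-1}\le1+6\Lambda/|\lambda-\operatorname{Re}\mu_j|$. The mean of $-\log|b_j|$ over this interval is therefore at most $\int_{-1/2}^{1/2}\log(1+6/|s|)\,ds<4$. We can thus fix $\lambda$ with
$$\prod_j|b_j(\lambda)|\ge e^{-4M}.\tag{3}$$

Suppose that $U,V$ achieve a finite error $\varepsilon$. Restrict both kernels to $\Gamma\times\Gamma$, and put $\mathcal H=L^2(\Gamma;\mathbb C)$. The exponential polynomial $Ue^{-\tau T}V$ is bounded for $\tau\ge\tau_0$, so its growing terms vanish. We may therefore replace $T$ by its spectral part with eigenvalues $\mu_j$. Define
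$$\mathcal X=\{t\mapsto e^{-t}Ue^{-tT}x\}\subset L^2((0,\infty);\mathcal H),$$
where $x$ ranges over the state space.

Let $H$ be the operator on $L^2((0,\infty);\mathcal H)$ with kernel $e^{-t-t'}K_\kappa(\tau_0+t+t')$, and define $\widetilde H$ in the same way from the approximation. Then $\|H-\widetilde H\|\le\varepsilon/2$, and the range of $\widetilde H$ lies in $\mathcal X$.

The operator $H$ is a sum of nonnegative rank-one operators, one for each member of any orthonormal eigenbasis. Let $\psi$ be the trace of a normalized eigenfunction with eigenvalue $\lambda$, and set $f_\psi(t)=e^{-(1+\lambda)t}\psi$. Then $H\ge e^{-\lambda\tau_0}f_\psi f_\psi^*$. Compressing to $\mathcal X^\perp$ gives
$$\operatorname{dist}(f_\psi,\mathcal X)^2\le\tfrac12e^{\lambda\tau_0}\varepsilon.\tag{4}$$

We next build a contraction that annihilates $\mathcal X$. For $\operatorname{Re}\nu>0$, let
$$S_\nu f(t)=f(t)-2\operatorname{Re}\nu\int_0^\infty e^{-\bar\nu t'}f(t+t')\,dt'.$$
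This is the compression of a Fourier multiplier of modulus one, and hence a contraction. It commutes with differentiation on decaying exponential polynomials, and it multiplies $e^{-zt}$ by $(z-\nu)/(z+\bar\nu)$.

The space $\mathcal X$ is invariant under $-d/dt$, with eigenvalues forming a sublist of the numbers $1+\mu_j$. If $\mathcal X\ne0$, choose an eigenvector $e^{-\nu t}w$ with $\nu=1+\mu_j$, and let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $\mathbb Cw$. The contraction $I-\Pi+S_\nu\Pi$ annihilates this eigenvector. It maps $\mathcal X$ to an invariant space whose eigenvalues form a sublist of the remaining ones. It also maps $f_\psi$ to $f_{\psi'}$, where $\psi'=(I-\Pi+b_j(\lambda)\Pi)\psi$.

Repeating this step yields a contraction that annihilates $\mathcal X$ and sends $f_\psi$ to $f_{\Theta\psi}$. Here $\Theta$ is a product of factors $I-\Pi+b_j(\lambda)\Pi$, with each index $j$ used at most once. Thus $\|f_{\Theta\psi}\|\le\operatorname{dist}(f_\psi,\mathcal X)$. By (4), on the $n$-dimensional complex space of traces,
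$$\|\Theta\psi\|\le q\|\psi\|,\qquad q^2=(1+\lambda)e^{\lambda\tau_0}\varepsilon/\sigma^2 .$$
Restrict $\Theta$ to the finite-dimensional span of these traces and the vectors $w$. It is a contraction with at least $n$ singular values at most $q$, so $|\det\Theta|\le q^n$. On the other hand, (3) gives $|\det\Theta|\ge e^{-4M}$. Solving for $\varepsilon$ proves the claim. ∎

### A.3 Eigenfunctions that reach the surface

*Proof of Proposition 2.* Write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$. We first choose a large parameter $N=N(d,\delta)$, and then take $\lambda$ large. Set
$$\ell=N^2\lambda^{-1/2},\qquad h=\ell^2 .$$
Steps 1–4 construct one eigenfunction, with its cell at a height $z_0\in[a/4,a/2]$. Constants in these steps depend only on $d$ and on the order of differentiation, unless stated otherwise.

**Step 1: the envelope.** Fix a smooth nondecreasing $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\vartheta(1/2)=1/2$. Define
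$$r(z)=h+\int_0^{z-z_0}\vartheta(t/h)\big(1-\vartheta(t/\ell)\big)\,dt .$$
Then $h\le r\le2\ell$ and $|r^{(m)}|\le Cr^{1-m}$. Also, $r=h$ for $z\le z_0$, and $r\ge\ell/8$ for $z\ge z_0+\ell$.

Fix a smooth $G\ge0$ on $(0,\infty)$ with $G(t)=-\log t$ for $t\le1/2$ and $G(t)=0$ for $t\ge1$. Put $z_1=z_0+3\ell$ and $Y=y/r(z)-\mathbf e_1$. On $D=\{|Y|<1,\ z<z_1\}$, define
$$\phi_0=-\log(1-|Y|^2)+g(z),\qquad g(z)=\int_z^{z_1}\frac{dt}{r(t)}+G\Big(\frac{z_1-z}\ell\Big).$$

We have $|\nabla^mY|\le Cr^{-m}$ on $D$. We also have $\ell^{-1}+|g'|\asymp r^{-1}+(z_1-z)^{-1}$, as one checks separately for $z\le z_1-\ell$ and $z>z_1-\ell$. Finally, $|\partial_z\phi_0-g'|\le C|\nabla_y\phi_0|$. It follows that
$$\omega_0:=\big(\ell^{-2}+|\nabla\phi_0|^2\big)^{1/2}\asymp\frac1{r(1-|Y|)}+\frac1{z_1-z},\qquad|\nabla^m\phi_0|\le C\omega_0^m\quad(m\ge1).$$
Set $\phi=N^2\phi_0\ge0$ and $\omega=N^2\omega_0$. Then
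$$\omega^2=\lambda+|\nabla\phi|^2,\qquad|\nabla^m\phi|\le CN^{-2}\omega^m\quad(m\ge2).\tag{5}$$
Hence $1/\omega$, extended by zero outside $D$, is $CN^{-2}$-Lipschitz. Since $\omega_0e^{-\phi_0}\le C/h$, we have $\omega^2e^{-\phi}\to0$ at $\partial D$.

Let $\widehat D=\{(y,z):(y,|z|)\in D\}$ and $W(y,z)=e^{-\phi(y,|z|)}\le1$. For $z\le z_0$, the function $\omega$ is independent of $z$, and $\partial_z\phi=-N^2/h$. We may therefore regard $\omega$ as an even function of $z$ on $\widehat D$. Moreover, $e^{-\phi}\le W$ on $D\cap\widehat D$, and $|\nabla\log W|\le\omega$. We write $f=O_m(w)$ if $|\nabla^kf|\le C\omega^kw$ for all $k\le m$.

**Step 2: an approximate eigenfunction.** The function $N/\omega$ is $C/N$-Lipschitz. A Vitali argument gives a locally finite cover of $D\cap\{z\ge0\}$ by balls $B_j=B(x_j,N/\omega_j)$, with centers in that set and $\omega_j=\omega(x_j)$. Each $3B_j$ lies in $D\cap\widehat D$ and meets at most $C$ other tripled balls, which we call its neighbors. On $3B_j$, we have $\omega=\omega_j(1+O(1/N))$. Choose rescaled smooth bumps with $1_{B_j}\le\chi_j\le1_{2B_j}$.

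Put $p_j=\nabla\phi(x_j)/\omega_j$. We will choose a unit vector $\theta_j\perp p_j$ and set $\zeta_j=-p_j+i\theta_j$. By (5),
$$\omega_j^2\,\zeta_j\cdot\zeta_j=-\lambda .$$
Because $d\ge3$, the admissible $\theta_j$ contain a great circle. Choose them in succession, so that for a small dimensional constant $c$:

1. $\theta_j$ has distance at least $c$ from $\pm\theta_i$ and $\pm R\theta_i$, for every earlier neighbor $i$;
2. if $3B_j$ meets $\{z=0\}$, then $|\theta_j+R\theta_j|\ge c$ and $|\zeta_j-R\zeta_j|\ge c$.

Every requirement except the last excludes boundedly many arcs of length $O(c)$. For the last, note that $x_j$ lies in the tube, where $|p_j|^2\ge1/2$. The requirement is automatic if $|p_j\cdot\mathbf e_d|\ge1/2$. Otherwise, the projection of $\mathbf e_d$ onto $p_j^\perp$ has length at least $1/\sqrt2$. Taking the circle through that direction, we again exclude only two arcs of length $O(c)$. So the choice is possible.

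Define
$$b_j=\chi_je^{-\phi+i\omega_j\theta_j\cdot x},\qquad X_j=\omega_j^{-1}(\operatorname{Im}b_j)\,\theta_j,\qquad X(x)=\sum_j\big(X_j(x)+RX_j(Rx)\big),$$
and let $u_0=\nabla\cdot X$. By (5), on $3B_j$,
$$\nabla b_j=\omega_j\zeta_jb_j+O_3(\omega W/N).\tag{6}$$
Therefore $\nabla\cdot X_j=\operatorname{Re}b_j+O_1(W/N)$, and
$$X=O_3(W/\omega),\qquad(\Delta+\lambda)X=O_2(\omega W/N).\tag{7}$$

We need a lower bound on $\nabla u_0$. Fix $x\in\widehat D$ with $z\ge0$. Integrating (6) along segments gives, in $C^1(\{|\xi|\le1\})$,
$$\frac{u_0(x+\xi/\omega(x))}{W(x)}=\sum_\zeta c_\zeta e^{\zeta\cdot\xi}+O(1/N).\tag{8}$$
The sum runs over $\zeta_j,\bar\zeta_j$ with $x\in3B_j$, and over $R\zeta_j,R\bar\zeta_j$ with $Rx\in3B_j$. In the latter case, $3B_j$ also contains $x$ and meets $\{z=0\}$. By conditions 1 and 2, the frequencies are $c$-separated. There are boundedly many, and $1\le|\zeta|\le\sqrt2$. Since some $B_j$ contains $x$, we have $\max|c_\zeta|=1/2$.

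These parameters range over a compact set, and distinct exponentials are linearly independent. The gradient of the sum in (8) is thus bounded below at some point of the unit ball. Together with $u_0=O_2(W)$ and symmetry, this gives dimensional constants $c_1,\rho\in(0,1)$ such that, for large $N$:

$(*)$ For every $x\in\widehat D$, the ball $B(x,2/\omega(x))$ contains a ball of radius $\rho/\omega(x)$ that lies in the $R$-invariant set $\mathcal G=\{|\nabla u_0|\ge c_1\omega W\}$.

**Step 3: moving the residual into $\mathcal G$.** We claim that if $f=O_2(\omega W)$ on $\widehat D$, then there is $v=O_2(W/\omega)$ such that $f-(\Delta+\lambda)v$ vanishes outside $\mathcal G$. The implied constant for $v$ is at most $C$ times that for $f$.

We begin with a local statement. Let $0<\nu\le1$ and $\eta>0$. Let $B'\subset B(0,2)$ be a ball of radius $\rho$, and let $f\in C_c^2(B(0,2))$. Then
$$f=(\Delta+\nu^2)v+f_1+f_2,\tag{9}$$
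where $f_1$ is supported in $B'$, the functions $v$ and $f_2$ are supported in $B(0,20)$, and
$$\|v\|_{C^2}\le C_\eta\|f\|_{C^2},\qquad\|f_2\|_{C^2}\le\eta\|f\|_{C^2}.$$

To prove this, we use a truncated multipole expansion about the center $x'$ of $B'$. Let $\gamma$ be a smooth nonnegative bump, radial about $x'$ and supported in $B'$. By the mean value property, we can normalize it so that $\int\gamma H=H(x')$ for all solutions of $(\Delta+\nu^2)H=0$ near $\overline{B'}$. The normalization is uniform in $\nu$, because $\cos(\nu\rho)\ge\cos1$. Put
$$f_1=\sum_{|\alpha|<m}\frac{(-1)^{|\alpha|}}{\alpha!}\Big(\int f(w)(w-x')^\alpha\,dw\Big)\partial^\alpha\gamma .$$
Then $\int f_1H$ is the integral of $f$ against the Taylor polynomial of $H$ at $x'$ of degree $m-1$.

Let $E(x)=|x|^{2-d}\Phi(\nu|x|)$ be the real fundamental solution of $\Delta+\nu^2$. Here $\Phi$ is a multiple of $t^{(d-2)/2}$ times the Bessel function of the second kind of order $(d-2)/2$. It is holomorphic in the open right half-plane and bounded on its bounded subsets. For $19\le|x|\le20$ and complex $w$ with $|w-x'|\le8$,
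$$\operatorname{Re}\sum_i(x_i-w_i)^2\ge81-64>0 .$$
So $w\mapsto\partial_x^\alpha E(x-w)$ is holomorphic and uniformly bounded there, for $|\alpha|\le3$. Its Taylor remainder on $B(0,2)\subset B(x',4)$ is $O(2^{-m})$. Hence $E*(f-f_1)$ has $C^3$ norm at most $C2^{-m}\|f\|_\infty$ on this annulus.

Take $v=\chi\cdot E*(f-f_1)$, with $\chi\in C_c^\infty(B(0,20))$ equal to one on $B(0,19)$. Since $E$ is locally integrable, $\|v\|_{C^2}\le C_m\|f\|_{C^2}$. The cutoff error $f_2$ is supported in the annulus, and choosing $m$ large proves (9).

For the claim, split $f$ by a partition of unity subordinate to balls $B(x_i,2/\omega(x_i))$. Choose these so that the balls of radius $20/\omega(x_i)$ have bounded overlap. On each of the larger balls, $W$ and $\omega$ vary by bounded factors. Rescale and apply (9), with $\nu^2=\lambda/\omega(x_i)^2$ and with $B'$ given by $(*)$.

After summation, we obtain a term $(\Delta+\lambda)v$, a term supported in $\mathcal G$, and a remainder. The $O_2(\omega W)$ constant of the remainder is at most $C_0\eta$ times that of $f$, where $C_0$ does not depend on $\eta$. Choose $\eta=1/(2C_0)$ and iterate on the remainder. The corrections form a geometrically convergent series, which proves the claim.

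**Step 4: the conductivity and the trace.** Apply the claim to each component of $(\Delta+\lambda)X$, using (7). This gives $Z=O_2(W/(N\omega))$ such that
$$F=(\Delta+\lambda)(X-Z)$$
vanishes outside $\mathcal G$. Since $\lambda\le\omega^2$, we have $|F|\le C\omega W/N$. Replacing $Z$ by $\frac12(Z(x)+RZ(Rx))$ preserves these properties and makes $Z$ symmetric.

The field $X-Z$ and its first two derivatives tend to zero at $\partial\widehat D$, so its extension by zero is $C^2$. Thus $u=\nabla\cdot(X-Z)$ belongs to $C_c^1(\mathbb R^d)$, is even in $z$, and satisfies
$$(\Delta+\lambda)u=\nabla\cdot F\quad\text{in distributions},\qquad u-u_0=O_1(W/N).$$
On $\mathcal G$ we have $|\nabla u|\ge c_1\omega W/2$, so $|F|\le(C/N)|\nabla u|$ everywhere. Put $\kappa=I$ where $F=0$, and elsewhere put
$$\kappa=I-\frac{F\,\nabla u^\top+\nabla u\,F^\top-(F\cdot\nabla u)I}{|\nabla u|^2}.$$
This matrix is symmetric, $\kappa\circ R=R\kappa R$, and $\kappa\nabla u=\nabla u-F$. Hence $-\nabla\cdot(\kappa\nabla u)=\lambda u$. For large $N$, we have $|\kappa-I|\le C/N\le\delta$.

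To bound the trace, consider $x_*=(h\mathbf e_1,0)$, where $\nabla\phi=-(N^2/h)\mathbf e_d$. If $x_*\in3B_j$, then the horizontal part of $p_j$ and the vertical part of $\theta_j$ are $O(1/N)$. On the disk $\{|\xi|\le1,\ \xi_d=0\}$, the right side of (8) therefore equals
$$\frac2{W(x_*)}\sum_j\operatorname{Re}\big(b_j(x_*)e^{i\theta_j\cdot\xi}\big)+O(1/N).$$
The horizontal parts of the vectors $\pm\theta_j$ remain separated. By the same compactness argument, this function has $L^2$ norm at least $c$ on the disk, and replacing $u_0$ by $u$ changes it by $O(1/N)$. Also, $W(x_*)\ge e^{-N^2/h}=e^{-\lambda/N^2}$ and $\omega(x_*)\le\lambda$. Since $|u|\le C$, for large $\lambda$ we get
$$\|u\|_{L^2(\{z=0\})}\ge c\lambda^{-(d-1)/2}e^{-\lambda/N^2}\ge e^{-\lambda}\|u\|_{L^2}.$$

**Step 5: packing.** The set $\widehat D$ lies in $\{y_1>0,\ |y|<4\ell,\ |z|<z_0+3\ell\}$. Its part with $|z|\le z_0$ lies in $\{y_1<2h\}$.

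For $0\le i\le a/(12\ell)$, carry out the construction with $z_0=a/4+3i\ell$, and translate it by $-2hi\,\mathbf e_1$. If $i<i'$, then set $i$ lies in $\{y_1>-2hi\}$. At every height occupied by set $i$, set $i'$ is still a tube, and it lies in $\{y_1<-2hi'+2h\}$. The sets are therefore disjoint.

They form a column inside $\{|y|<5\ell\}$, and $Q$ contains at least $c(a/\ell)^{d-1}$ disjoint translates of this column. In total there are at least $c(a/\ell)^d=c\,a^dN^{-2d}\lambda^{d/2}$ sets. Use the constructed conductivity on each set, and the identity elsewhere. Each function and its gradient vanish outside its own set, so all the equations hold simultaneously. ∎

### A.4 Two-phase media

We use standard facts about H-convergence from Allaire (2002, Chapters 1–2). It is local and sequentially compact on $\mathcal M$, it follows from $L^1$ convergence, and it implies weak $H^1$ convergence of solutions of $(1+A_\kappa)u=f$.

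We also use the characterization of two-phase mixtures due to Murat–Tartar and Lurie–Cherkaev (Allaire, 2002, Theorems 2.1.2 and 2.2.13). Let $m_-$ and $m_+$ be the harmonic and arithmetic means of $\kappa_-$ and $\kappa_+$. A measurable symmetric field is an H-limit of two-phase media if, almost everywhere, its eigenvalues $\sigma_i$ lie in $[m_-,m_+]$ and satisfy
$$\sum_{i=1}^df(\sigma_i)\le f(m_-)+(d-1)f(m_+)\qquad\text{for } f(t)=\frac1{t-\kappa_-}\ \text{ and }\ f(t)=\frac1{\kappa_+-t}.$$
Set $\sigma_*=(m_-+(d-1)m_+)/d$. By strict convexity, $\sigma_*I$ satisfies all these conditions strictly. So there is $\delta>0$ such that $\sigma_*\kappa$ is an H-limit of two-phase media whenever $|\kappa-I|\le\delta$.

**Lemma 1 (Continuity).** *For each $T$, the map $\kappa\mapsto\mathcal E(T,\kappa)$ is continuous under H-convergence on $\mathcal M$.*

*Proof.* Let $\kappa_j$ H-converge to $\kappa$. The resolvents $(1+A_{\kappa_j})^{-1}$ converge strongly on $L^2(\Omega)$. They are self-adjoint and uniformly bounded into $H^1(\Omega)$, so Rellich's theorem makes the convergence hold in norm. Hence every eigenvalue converges.

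Along a subsequence, the eigenfunctions converge weakly in $H^1$ to an orthonormal eigenbasis of $A_\kappa$, and their traces converge in $L^2$. The factors $e^{-\lambda_k\tau}$ converge uniformly in $\tau\ge0$, since $\lambda_1=0$ and $\lambda_2\ge\lambda_*$. By (2), $\sup_{\tau\ge\tau_0}\|K_{\kappa_j}(\tau)-K_\kappa(\tau)\|\to0$. This applies to every subsequence, and $\mathcal E$ is 1-Lipschitz in that norm. ∎

**Lemma 2 (Local modification).** *Let $Q$ satisfy (P). There are $C_Q$ and $M_Q$ such that the following holds for $M\ge M_Q$. For every $T\in\mathbb C^{M\times M}$ and $\kappa\in\mathcal M_2$, some $\kappa'\in\mathcal M_2$ agrees with $\kappa$ outside $Q$ and satisfies*
$$\mathcal E(T,\kappa')\ge\exp\big(-C_QM^{2/(d+2)}\big).$$

*Proof.* Put $\Lambda=M^{2/(d+2)}$, and take $\lambda\in[\Lambda,2\Lambda]$ from Proposition 1. Apply Proposition 2 with eigenvalue $\lambda/\sigma_*$ and with $\delta$ as above. Let $\widetilde\kappa$ equal $\sigma_*$ times the resulting field on $\Omega\cap Q$, and equal $\kappa$ elsewhere.

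The functions $u_i$ restrict to Neumann eigenfunctions of $A_{\widetilde\kappa}$ with eigenvalue $\lambda$. When $\Gamma\subset\partial\Omega$, this follows by testing against even extensions and using the reflection symmetry. The $u_i$ are orthogonal both in $L^2(\Omega)$ and in $L^2(\Gamma)$. Proposition 1 therefore applies with $n\ge c\Lambda^{d/2}$ and $\sigma=e^{-\lambda/\sigma_*}$. Since $M/n\le C\Lambda$, it gives $\mathcal E(T,\widetilde\kappa)\ge e^{-C\Lambda}$.

By locality, $\widetilde\kappa$ is an H-limit of two-phase media that agree with $\kappa$ outside $Q$. By Lemma 1, one of them has error at least $\frac12e^{-C\Lambda}$. ∎

*Proof of Theorem 2.* Lemma 2 gives the lower bound. Theorem 1 with $\beta=d/2$ gives the upper bound. ∎

*Proof of Theorem 3.* Let $\mathcal F_m$ be the set of $\kappa\in\mathcal M_2$ such that $\mathcal E(T_M,\kappa)\le\exp(-a_MM^{2/(d+2)})$ for all $M\ge m$. By Lemma 1, it is closed in $L^1$.

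Assumption (P) remains true when $Q$ shrinks. Given $\kappa$, choose $Q$ with arbitrarily small volume, and then choose $M\ge\max(m,M_Q)$ with $a_M>C_Q$. Lemma 2 gives a medium outside $\mathcal F_m$ that differs from $\kappa$ only in $Q$. So $\mathcal F_m$ has empty interior, and $\bigcup_m\mathcal F_m$ is meager. ∎

### A.5 The cube and the ball

*Proof of Proposition 3.* On the cube, the eigenvalues are $s\pi^2|j|^2$ with $j\in\mathbb N_0^d$. The divisor bound for sums of two squares, summed over the other $d-2$ coordinates, shows that $|j|^2=m\ge1$ has $O_\eta(m^{d/2-1+\eta})$ solutions. Theorem 1 gives the upper bound.

For the lower bound, the pigeonhole principle gives an integer $m\asymp M^{2/d}$ with $n\ge cm^{d/2-1}$ solutions. Their cosine eigenfunctions have orthogonal traces on the face $\{x_d=0\}$, because $j_1,\dots,j_{d-1}$ determine $j_d$. We may take $\sigma=1$. Apply Proposition 1 with $\Lambda=\pi^2m$ and $s=\lambda/\Lambda$, noting that $M/n\le Cm$.

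For the second example, let $\Psi$ be the rotationally symmetric, volume-preserving diffeomorphism from the unit hemisphere of dimension $d$ onto a ball $\Omega$. Put $\kappa_0=(D\Psi\,D\Psi^\top)\circ\Psi^{-1}$. Then $A_{\kappa_0}$ is unitarily equivalent to the Neumann Laplacian of the hemisphere. Its eigenvalues are $j(j+d-1)$, with eigenfunctions
$$p(y,z)=\sum_{i\ge0}\frac{(-1)^iz^{2i}}{(2i)!}\,\Delta_y^ip_0(y),$$
where $p_0$ is any homogeneous polynomial of degree $j$ in $y\in\mathbb R^d$. The multiplicity is $n=\binom{j+d-1}{d-1}\asymp j^{d-1}$. Theorem 1 thus applies with $\beta=(d-1)/2$.

The trace of $p$ on the equator is $p_0$. For $j\ge2$, the coefficients of $p$ are at most $j^{Cj}$ times the largest coefficient of $p_0$. For homogeneous polynomials of degree $j$, coefficient norms and spherical $L^2$ norms agree within a factor $j^{Cj}$. So we may take $\sigma=j^{-Cj}$. Choose $j\asymp M^{1/(d+1)}$, and apply Proposition 1 with $\Lambda=j(j+d-1)$ and $s=\lambda/\Lambda$. Since $M/n\le Cj^2$, the error is at least $e^{-Cj^2}$. ∎
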